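\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Smooth Reparameterizations of Functions on Arbitrary Polyhedra:\\ Exact Correspondence of Second-Order KKT Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a twice differentiable function over a polyhedron. Kumar, Rahman, Srivastava and Absil showed that a product of simplices can be reparameterized by a smooth manifold so that the second-order Karush--Kuhn--Tucker (KKT) points on the manifold are exactly the preimages of the weak second-order KKT points. We prove that every polyhedron has such a reparameterization, with no constraint qualification. The map is proper, and for a polytope with $m$ vertices the manifold can be taken to be the sphere of dimension $2m-2$. We also characterize all smooth maps with this property. The characterization shows that elementwise reparameterizations, even when followed by an affine map, fail on every polyhedron that is not simple.
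\end{abstract}

\section{Introduction}
Many constrained problems ask for the minimum of a twice differentiable function $f$ over a polyhedron:
\begin{equation}\tag{$P_{\mathrm{poly}}$}\label{P}
\min_{v\in\F}f(v),\qquad \F=\{v\in\R^n \mid \ell_j(v):=a_j^Tv+b_j\ge0,\ j=1,\dots,J\}.
\end{equation}
Passing to the affine hull, we assume that $\F$ has nonempty interior and that all $a_j\neq0$. Examples include (i) \emph{products of simplices}, used in tensor decomposition and curve registration \cite{KRSA}; (ii) \emph{$\ell_1$ balls and capped simplices}, used in sparse estimation; and (iii) \emph{epigraphs of polyhedral regularizers}. The polyhedra in (i) are \emph{simple}: the normals of the facets through any point are linearly independent. Those in (ii) and (iii) are in general not.

To apply Riemannian optimization, one replaces \eqref{P} by
\begin{equation}\tag{$P_{\mathrm{smooth}}$}\label{Q}
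\min_{\theta\in\M}F(\theta),\qquad F=f\circ\varphi,
\end{equation}
where $\M$ is a manifold without boundary and the \emph{reparameterization} $\varphi:\M\to\F$ is smooth ($C^\infty$) and surjective. We call $\varphi$ \emph{KKT-preserving at $\theta^\star$} if, for every twice differentiable $f$,
\[
\theta^\star\text{ is a second-order KKT point}\iff\varphi(\theta^\star)\text{ is a weak second-order KKT point}.
\]
We call it \emph{KKT-preserving} if this holds at every $\theta^\star\in\M$. The KKT conditions are recalled in Section~\ref{sec:kkt}.

Li, McKenzie and Yin \cite[Theorem~1]{LMY} proved that the Hadamard map $\theta\mapsto\theta\odot\theta$ from the sphere to the simplex is KKT-preserving. Kumar et al.\ \cite{KRSA} extended this to products of simplices and Euclidean spaces, and to elementwise maps $\psi\ge0$ with $\psi(0)=0$ and $\psi''>0$. They also raised the question of which other transformations preserve KKT points. Squared slack variables give the same correspondence, as shown by Bertsekas \cite[\S3.3.2]{Ber} and by Ding and Wright \cite[Theorem~3.3]{DW}. They yield a manifold when the active normals are independent, and so they cover simple polyhedra. For general maps, Levin, Kileel and Boumal \cite{LKB} characterized when second-order points are sent to first-order points. Yang, Gao and Yuan \cite{YGY} studied when they are sent to second-order points in the strong sense.

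For polyhedra that are not simple, the known constructions give up either the manifold or the correspondence. The closest result is due to Tang and Toh \cite[Lemma~2]{TT}. They obtain the correspondence for every polyhedron in standard form, but on an algebraic variety that may be singular, and their algorithm uses projected gradient steps to pass between its strata. Ouyang \cite{Ouy} treats polyhedral composite problems, where the reparameterized problem may again be nonsmooth. Alternatively, one can keep the sphere and map $\theta\mapsto\sum_i\theta_i^2g_i$, where the $g_i$ are the vertices. This loses the correspondence. For the $\ell_1$ ball the map is $(x,x')\mapsto x\odot x-x'\odot x'$. If $f(v)=-v_2^2$, then $x=x'=(1/\sqrt2,0,\dots,0)$ is a second-order KKT point, while its image $v=0$ is an interior maximizer with negative curvature.

\paragraph{Contributions:}
\begin{itemize}
\item We extend the theorem of Kumar et al.\ to \emph{all} polyhedra. Every polyhedron has a proper KKT-preserving reparameterization by a smooth manifold, and a polytope with $m$ vertices has one by the sphere $\mathbb S^{2m-2}$ (Theorem~\ref{thm:main}). The same maps send fourth-order critical points to strong second-order KKT points.
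\item We show that the dimension need not grow with the number of vertices. For a polytope with at most $\delta$ edges at each vertex, dimension $2(n+1)(\delta+1)-2$ suffices. This is within a factor $O(n)$ of the least possible.
\item We give a necessary and sufficient condition for a smooth map into a polyhedron to be KKT-preserving (Theorem~\ref{thm:char}). This answers the question raised in \cite{KRSA}.
\item We show that a new type of map is needed. No map of \cite{KRSA}, followed by any affine map, is a KKT-preserving reparameterization of a non-simple polyhedron (Theorem~\ref{thm:obs}).
\end{itemize}

\section{Reparameterization of \eqref{P}}\label{sec:rep}
For $v\in\F$, let $I(v)=\{j\mid\ell_j(v)=0\}$ and
\[
T(v)=\{d\mid a_j^Td\ge0,\ j\in I(v)\},\qquad L(v)=\{d\mid a_j^Td=0,\ j\in I(v)\}.
\]
Thus $T(v)$ is the tangent cone, and $L(v)$ is the direction space of the smallest face containing $v$. Let $R(v)$ be the set of unit generators of the extreme rays of the pointed cone $T(v)\cap L(v)^\perp$. Then $\dim L(v)+|R(v)|\ge n$, and we say that $\F$ is \emph{simple at $v$} if equality holds. Put
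\[
\delta=\max_{v\in\F}\bigl(\dim L(v)+|R(v)|\bigr).
\]
For a polytope, $\delta$ is the largest number of edges at a vertex. To see this, fix a vertex $x$ of the smallest face $E$ containing $v$. At least $\dim L(v)$ edges at $x$ lie in $E$. The elements of $R(v)$ correspond to the faces that have $E$ as a facet, and each of these contains a further edge at $x$, which determines it.

Let $\rho(s)=se^{-1/s}$ for $s>0$ and $\rho(s)=0$ for $s\le0$. This function is smooth and unbounded, and $\rho'(s)>0$ for $s>0$. The construction starts from the following generalization of a list of vertices.

\begin{definition}
A \emph{frame of size $m$} consists of smooth maps $g_i:\R^n\to\F$ and $\chi_i:\R^n\to[0,1]$, $i=1,\dots,m$, such that:
\begin{itemize}
\item[(F1)] $g_i$ is locally constant on a neighborhood of $\supp\chi_i$;
\item[(F2)] for each $v\in\F$, the set $\conv\{g_i(v)\mid\chi_i(v)>0\}$ is a neighborhood of $v$ in $\F$;
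\item[(F3)] each $\ell_j\circ g_i$ vanishes to infinite order at each of its zeros.
\end{itemize}
\end{definition}

A polytope has the \emph{vertex frame}: the $g_i$ are the vertices, viewed as constant maps, and each $\chi_i$ has compact support and equals $1$ on $\F$.

\begin{lemma}\label{lem:frame}
Every polyhedron has a frame of size $(n+1)(\delta+1)$.
\end{lemma}
\begin{proof}
For $x\in\F$, take the vertices of a small simplex that is a neighborhood of $x$ in $x+L(x)$. Add the points $x+\tau e$, $e\in R(x)$, with $\tau>0$ small. These are at most $\delta+1$ points of $\F$. Their convex hull has tangent cone $T(x)$ at $x$, so it contains $U_x\cap\F$ for some open set $U_x\ni x$.

Every open cover of $\R^n$ has a locally finite open refinement that splits into $n+1$ families $\mathcal O_0,\dots,\mathcal O_n$, each consisting of pairwise disjoint sets \cite{Ost}. Apply this to the sets $U_x$ together with $\R^n\setminus\F$. For each set $O$ of the refinement, choose $g_{O,0},\dots,g_{O,\delta}\in\F$ whose convex hull contains $O\cap\F$.

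Take a smooth partition of unity $(\chi_O)$ with $\supp\chi_O\subset O$. Take smooth functions $\eta_O:\R^n\to[0,1]$, supported in $O$ and equal to $1$ near $\supp\chi_O$. Replacing $\eta_O$ by $\rho(\eta_O)/(\rho(\eta_O)+\rho(1-\eta_O))$, we may assume that $\eta_O$ and $1-\eta_O$ vanish to infinite order at their zeros. Fix $x_0\in\F$. For $i=(k,l)$ with $0\le k\le n$ and $0\le l\le\delta$, put
\[
g_i=x_0+\sum_{O\in\mathcal O_k}\eta_O\,(g_{O,l}-x_0),\qquad \chi_i=\sum_{O\in\mathcal O_k}\chi_O .
\]
Near any point, at most one term of each sum is nonzero. Hence $g_i$ maps into $\F$, and (F1) and (F2) hold. Locally $\ell_j\circ g_i=(1-\eta_O)\ell_j(x_0)+\eta_O\ell_j(g_{O,l})$ is a sum of two nonnegative terms, which gives (F3).
\end{proof}

Fix a frame, and define
\[
u_i(v)=g_i(v)-v,\qquad \omega_i(v)=\varepsilon(v)\,\chi_i(v)\prod_{j:\ \ell_j(g_i(v))>0}\ell_j(v),
\]
where $\varepsilon$ is smooth and positive. The weights $\omega_i$ are smooth by (F1). The function $\omega_i\,a_j^Tu_i=\omega_i\,(\ell_j\circ g_i-\ell_j)$ is $\varepsilon\ell_j$ times a smooth function that does not depend on $\varepsilon$. We can therefore choose $\varepsilon$ so small that, on all of $\R^n$,
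\begin{equation}\label{eq:small}
\sum_i|\omega_i|\le1,\qquad \sum_i|\omega_i\,a_j^Tu_i|\le\tfrac12|\ell_j|,\quad j=1,\dots,J.
\end{equation}
For the vertex frame we take $\varepsilon$ constant, and so small that the Lipschitz constants of the maps $\omega_iu_i$ also sum to at most $1/2$.

For $s,t\in\R^m$, write $p_i=t_i^2+\rho(s_i)$, and define
\begin{gather*}
\Sigma=\Bigl\{(s,t)\Bigm|\sum_ip_i=1,\ \sum_i\rho(-s_i)=1\Bigr\},\qquad
G(v,s,t)=\sum_i\bigl(p_i+\omega_i(v)\tanh s_i\bigr)u_i(v),\\
\Phi(v,s,t)=\Bigl(G(v,s,t),\ \sum_ip_i-1,\ \sum_i\rho(-s_i)-1\Bigr)\in\R^n\times\R^2.
\end{gather*}
Our reparameterization is
\begin{equation}\label{eq:M}
\M=\Phi^{-1}(0)\subset\R^n\times\Sigma,\qquad\varphi(v,s,t)=v.
\end{equation}
The terms $t_i^2$ move $v$ off its face at second order, as in the Hadamard map. The terms $\omega_i\tanh s_i$ move $v$ along the whole face at first order. The constraint on $\rho(-s_i)$ makes $\Sigma$ compact, and the main point is that it does so without obstructing this first-order motion. The pair $(\rho(s),\rho(-s))$ is a smooth version of a classical encoding of complementarity \cite{Koj,GZ}, and the products in $\omega_i$ are modeled on Wachspress coordinates \cite{Wac}.

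Put $y(v,s)=v-\sum_i\omega_i(v)\tanh(s_i)\,u_i(v)$. For all $v\in\R^n$ and all $j$, we have
\begin{align}
|\ell_j(y(v,s))-\ell_j(v)|&\le\tfrac12|\ell_j(v)| &&\text{for all }s,\label{eq:y}\\
a_j^TG(v,s,t)&=\sum_ip_i\,\ell_j(g_i(v))-\ell_j(y(v,s)) &&\text{for }(s,t)\in\Sigma.\label{eq:normal}
\end{align}
We record two consequences of the definitions.

\begin{remark}\label{rem:cones}
Let $v\in\F$. Then $\omega_i(v)\ge0$, with strict inequality exactly when $\chi_i(v)>0$ and $u_i(v)\in L(v)$. Moreover,
\[
T(v)=\cone\{u_i(v)\mid\chi_i(v)>0\},\qquad L(v)=\cone\{u_i(v)\mid\omega_i(v)>0\}.
\]
The first identity follows from (F2). The second follows from the first, since $a_j^Tu_i(v)=\ell_j(g_i(v))\ge0$ for $j\in I(v)$.
\end{remark}

\begin{remark}\label{rem:feas}
If $(v,s,t)\in\M$, then $\ell_j(y(v,s))=\sum_ip_i\ell_j(g_i(v))\ge0$ by \eqref{eq:normal}. So $v\in\F$ by \eqref{eq:y}. Taking $j\in I(v)$ shows that $p_i=0$ whenever $u_i(v)\notin L(v)$.
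\end{remark}

Fix $\theta^\star=(v^\star,z^\star)\in\M$ with $z^\star=(s^\star,t^\star)$. Whenever a point $v^\star$ is fixed, we write $I,T,L,R$ for $I(v^\star),T(v^\star),L(v^\star),R(v^\star)$. Let $V=\{i\mid u_i(v^\star)\in L\}$. For $i\notin V$ we have $t_i^\star=0$, $s_i^\star\le0$ and $\omega_i(v^\star)=0$. Consider the linear subspace
\[
Z=\{(s,t)\mid t_i=0\text{ for }i\notin V;\ \ s_i=0\text{ for those }i\notin V\text{ with }s_i^\star=0\}.
\]
It contains $z^\star$. Near $z^\star$ in $Z$ we have $p_i=0$ for all $i\notin V$, so there the map $\Psi(z)=\Phi(v^\star,z)$ takes values in $L\times\R^2$.

\begin{lemma}\label{lem:key}
The differential $\D\Psi(z^\star):Z\to L\times\R^2$ is surjective.
\end{lemma}
\begin{proof}
All quantities are evaluated at $\theta^\star$, and we drop the stars. Let $(\xi,\lambda,\mu)\in L\times\R^2$ be orthogonal to the image. Changing its sign, we may assume $\mu\ge0$. Put $\gamma_i=\xi^Tu_i$. For $i\in V$, the derivatives in $s_i$ and $t_i$ give
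\begin{align}
\bigl(\rho'(s_i)+\omega_i/\cosh^2s_i\bigr)\gamma_i&=\mu\rho'(-s_i)-\lambda\rho'(s_i),\label{eq:ds}\\
t_i(\gamma_i+\lambda)&=0.\label{eq:dt}
\end{align}
Since $G=0$, equation \eqref{eq:dt} yields
\begin{equation}\label{eq:sum}
0=\xi^TG=-\lambda\sum_{i\in V}t_i^2+\sum_{i\in V}\bigl(\rho(s_i)+\omega_i\tanh s_i\bigr)\gamma_i .
\end{equation}

Suppose that $\lambda>0$. If $s_i>0$, then \eqref{eq:ds} gives $\gamma_i<0$, so the $i$th term of the last sum is negative. If $s_i\le0$, then \eqref{eq:ds} gives $\omega_i\gamma_i\ge0$, so that term is nonpositive. Since $\sum_{i\in V}p_i=1$, some $i\in V$ has $s_i>0$ or $t_i\ne0$. The right side of \eqref{eq:sum} is therefore negative, a contradiction.

Hence $\lambda\le0$, and \eqref{eq:ds} gives $\gamma_i\ge0$ whenever $\omega_i>0$. By Remark~\ref{rem:cones}, $-\xi$ is a nonnegative combination of the corresponding $u_i$. So $-\|\xi\|^2\ge0$, and $\xi=0$.

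Finally, some index has $s_i<0$. This coordinate is free in $Z$, and the derivative in it gives $\mu=0$. At an index with $p_i>0$, either \eqref{eq:ds} or \eqref{eq:dt} gives $\lambda=0$.
\end{proof}

\begin{proposition}\label{prop:M}
The map $\Phi$ is a submersion at every point of $\M$. Hence $\M$ is a Riemannian submanifold of $\R^{n+2m}$ of dimension $2m-2$. The map $\varphi:\M\to\F$ is proper and surjective. For the vertex frame, $\M$ is diffeomorphic to $\mathbb S^{2m-2}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:key}, the image of $\D\Phi(\theta^\star)$ contains $L\times\R^2$. Let $j\in I$. The function $v\mapsto\sum_ip_i^\star\ell_j(g_i(v))$ is nonnegative on $\R^n$ and vanishes at $v^\star$, so its gradient vanishes there. Now \eqref{eq:y} and \eqref{eq:normal} give
\[
|a_j^T\D_vG(\theta^\star)d|\ge\tfrac12|a_j^Td|\qquad\text{for all }d\in\R^n.
\]
Thus $\D_vG(\theta^\star)$ maps $L^\perp$ injectively onto a complement of $L$, and $\D\Phi(\theta^\star)$ is surjective.

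The map $\varphi$ is proper because $\M$ is closed and $\Sigma$ is compact. Given $v\in\F$, condition (F2) provides convex weights $\alpha_i$ with $\sum_i\alpha_iu_i(v)=0$. Choose $s$ with $\rho(-s_i)=1/m$ for all $i$, and let $c=-\tanh s_i\in(0,1)$. By \eqref{eq:small} we may put $t_i^2=c\,\omega_i(v)+\bigl(1-c\sum_k\omega_k(v)\bigr)\alpha_i$. Then $(v,s,t)\in\M$, so $\varphi$ is surjective.

For the vertex frame and $(s,t)\in\Sigma$, the equation $G=0$ reads
\begin{equation}\label{eq:fix}
v=\sum_ip_ig_i+\sum_i\tanh(s_i)\,\omega_i(v)u_i(v).
\end{equation}
The right side is a contraction in $v$. So there is a unique solution, and it is smooth in $(s,t)$ by the implicit function theorem. The set $\Sigma$ is a manifold, since the gradients of its two constraints are nonzero and orthogonal. Thus $\M$ is diffeomorphic to $\Sigma$.

It remains to identify $\Sigma$. Let $(x,w)$ be a unit vector of $\one^\perp\times\R^m$, and let $r\ge0$. There is a unique $c\in\R$, smooth in $(r,x)$, such that $s=rx-c\one$ satisfies $\sum_i\rho(-s_i)=1$. Put $t=rw$ and $h(r)=\sum_ip_i$. Then $h(0)=0$. Also $h(r)\to\infty$, because $\|(s,t)\|\ge r$ and the $s_i$ are bounded below.

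Implicit differentiation shows that $\partial_rc$ is a convex combination of the $x_i$ with $s_i<0$. Hence $\partial_rs_k=x_k-\partial_rc>0$ whenever $s_k>0$, and so $h'>0$ wherever $h>0$. Thus $h(r)=1$ has a unique solution, which is positive and smooth in $(x,w)$. This gives a smooth map from the unit sphere of $\one^\perp\times\R^m$ to $\Sigma$. Its inverse is orthogonal projection onto $\one^\perp\times\R^m$ followed by normalization, which is also smooth.
\end{proof}

\section{KKT Analysis}\label{sec:kkt}
A point $v^\star\in\F$ is a \emph{first-order KKT point} of \eqref{P} if $\nabla f(v^\star)=\sum_{j\in I}\beta_ja_j$ for some $\beta\ge0$. By Farkas' lemma, this means that
\[
\nabla f(v^\star)^Td\ge0\qquad\text{for all }d\in T.
\]
Such a point is a \emph{weak second-order KKT point} if in addition
\[
d^T\nabla^2f(v^\star)\,d\ge0\qquad\text{for all }d\in L.
\]
It is a \emph{strong second-order KKT point} if the last inequality holds for all $d\in T$ with $\nabla f(v^\star)^Td=0$. On products of simplices these are the conditions of \cite{KRSA}.

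A point $\theta^\star$ is a \emph{first-order KKT point} of \eqref{Q} if the Riemannian gradient of $F$ vanishes there. It is a \emph{second-order KKT point} if the Riemannian Hessian is also positive semidefinite. Both conditions can be checked in any chart.

Let $\varphi$ be any smooth map from a manifold into $\F$, and let $v^\star=\varphi(\theta^\star)$. In a chart centered at $\theta^\star$, put $\Lambda=\D\varphi(0)$, $B=\D^2\varphi(0)$ and $Q(w)=B(w,w)$. Then
\begin{equation}\label{eq:chain}
\nabla F(0)=\Lambda^T\nabla f(v^\star),\qquad w^T\nabla^2F(0)w=\nabla f(v^\star)^TQ(w)+(\Lambda w)^T\nabla^2f(v^\star)\Lambda w.
\end{equation}
For $j\in I$, the function $\ell_j\circ\varphi$ has a minimum at $0$. Therefore
\begin{equation}\label{eq:psd}
a_j^T\Lambda=0\quad\text{and}\quad H_j:=a_j^TB\succeq0\qquad(j\in I).
\end{equation}
In particular, $\Lambda w\in L$ and $Q(w)\in T$ for all $w$.

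\begin{remark}\label{rem:crit}
Following Anandkumar and Ge \cite{AG}, call a feasible point $x^\star$ \emph{$k$-critical} for a function $h$ if $h(x)\ge h(x^\star)-o(\|x-x^\star\|^k)$ for feasible $x\to x^\star$. By Taylor's formula, the $2$-critical points of \eqref{Q} are its second-order KKT points. Taylor's formula along the rays $v^\star+\tau d$, $d\in T$, shows that every $2$-critical point of \eqref{P} is a strong second-order KKT point.
\end{remark}

\section{Main Results}\label{sec:main}
One direction of the correspondence holds for every smooth map, by the standard computation.

\begin{proposition}\label{prop:easy}
Let $\varphi$ be any smooth map from a manifold into $\F$. If $\varphi(\theta^\star)$ is a first-order (weak second-order) KKT point of \eqref{P}, then $\theta^\star$ is a first-order (second-order) KKT point of \eqref{Q}.
\end{proposition}
\begin{proof}
At a first-order KKT point, $\nabla f$ is orthogonal to $L$ and has nonnegative inner product with every vector of $T$. Apply \eqref{eq:chain}, with $\Lambda w\in L$ and $Q(w)\in T$.
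\end{proof}

For the converse, we show that the map \eqref{eq:M} lifts displacements along the face at linear cost, and all other displacements at square-root cost.

\begin{lemma}\label{lem:lift}
Let $\varphi$ be given by \eqref{eq:M}, and let $\theta^\star\in\M$ and $v^\star=\varphi(\theta^\star)$. There is a constant $C$ such that, for all $v\in\F$ near $v^\star$, some $\theta_v\in\M$ satisfies
\begin{align}
\|\theta_v-\theta^\star\|&\le C\bigl(\|v-v^\star\|+\dist(v-v^\star,L)^{1/2}\bigr),\label{eq:lift1}\\
\|\varphi(\theta_v)-v\|&=O(\|v-v^\star\|^N)\quad\text{for every }N.\label{eq:lift2}
\end{align}
For the vertex frame, $\varphi(\theta_v)=v$.
\end{lemma}
\begin{proof}
We keep the notation of Lemma~\ref{lem:key}, and let $W=\{i\mid\chi_i(v^\star)>0\}$.

\emph{Step 1: the directions leaving the face.} For $d\in T$, let $\pi(d)$ be the vector of least norm in
\[
\Bigl\{\alpha\in\R_{\ge0}^W\Bigm|\sum_{i\in W}\alpha_iu_i(v^\star)=d\Bigr\}.
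\]
This set is nonempty by Remark~\ref{rem:cones}. By Hoffman's error bound \cite{Hof}, it is Lipschitz in $d\in T$ for the Hausdorff distance. Hence $\pi$ is continuous.

Let $v\in\F$ be near $v^\star$, and let $z=(s,t)\in Z$ be near $z^\star$. By \eqref{eq:y} we have $y(v,s)\in\F$, so $y(v,s)-v^\star\in T$. Put $r_i=\pi_i(y(v,s)-v^\star)$ for $i\in W\setminus V$. By (F1), $g_i(v)=g_i(v^\star)$ for $i\in W$. Hence
\begin{equation}\label{eq:r}
\sum_{i\in W\setminus V}r_i\,\ell_j(g_i(v))=\sum_{i\in W\setminus V}r_i\,a_j^Tu_i(v^\star)=\ell_j(y(v,s))\le\tfrac32\ell_j(v)\qquad(j\in I).
\end{equation}
For each $i\notin V$, the numbers $a_j^Tu_i(v^\star)$, $j\in I$, are nonnegative and not all zero. So $r_i=O(\dist(v-v^\star,L))$, uniformly in $z$. Let $\zeta(z,v)$ be the point obtained from $z$ by setting $t_i=\sqrt{r_i}$ for $i\in W\setminus V$.

\emph{Step 2: the directions along the face.} Let $\Psi_v(z)$ be the orthogonal projection of $\Phi(v,\zeta(z,v))$ onto $L\times\R^2$. It is continuous in $z$. The expression $\Phi(v,\zeta)$ is a smooth function of $(v,z,r)$, and it equals $\Psi(z)$ when $v=v^\star$ and $r=0$. Therefore
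\[
\|\Psi_v(z)-\Psi(z)\|\le C_1\|v-v^\star\|
\]
for some constant $C_1$. By Lemma~\ref{lem:key}, $\Psi$ has a smooth local right inverse $\sigma$ with $\sigma(0)=z^\star$. The continuous map $x\mapsto x-\Psi_v(\sigma(x))$ sends the closed ball of radius $C_1\|v-v^\star\|$ about $0$ in $L\times\R^2$ into itself. By Brouwer's theorem it has a fixed point. This gives $z\in Z$ with $\Psi_v(z)=0$ and $\|z-z^\star\|=O(\|v-v^\star\|)$. The point $(v,\zeta)$, with $\zeta=\zeta(z,v)$, obeys the bound \eqref{eq:lift1}.

\emph{Step 3: the residual.} Since $\Psi_v(z)=0$, we have $\zeta\in\Sigma$ and $G(v,\zeta)\in L^\perp=\operatorname{span}\{a_j\mid j\in I\}$. By \eqref{eq:normal} and \eqref{eq:r},
\[
a_j^TG(v,\zeta)=\sum_{i\in V}p_i\,\ell_j(g_i(v))\qquad(j\in I).
\]
Each $\ell_j\circ g_i$ in this sum vanishes at $v^\star$. By (F3), $\|\Phi(v,\zeta)\|=O(\|v-v^\star\|^N)$ for every $N$. For the vertex frame these functions are constant, so $\Phi(v,\zeta)=0$. Since $\Phi$ is a submersion at $\theta^\star$, we have $\dist(\cdot,\M)=O(\|\Phi(\cdot)\|)$ near $\theta^\star$. Take for $\theta_v$ a point of $\M$ nearest to $(v,\zeta)$.
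\end{proof}

\begin{theorem}\label{thm:main}
Let $\F$ be any polyhedron, and let $\varphi:\M\to\F$ be the map \eqref{eq:M} associated with any frame. For every twice differentiable $f$ and every $\theta^\star\in\M$, with $v^\star=\varphi(\theta^\star)$, the following hold.
\begin{itemize}
\item[(a)] $\theta^\star$ is a second-order KKT point of \eqref{Q} if and only if $v^\star$ is a weak second-order KKT point of \eqref{P}.
\item[(b)] If $\theta^\star$ is $2k$-critical, then $v^\star$ is $k$-critical. In particular, if $\theta^\star$ is $4$-critical, then $v^\star$ is a strong second-order KKT point.
\item[(c)] For the vertex frame, $\theta^\star$ is a local minimizer if and only if $v^\star$ is.
\end{itemize}
Consequently, every polyhedron has a proper KKT-preserving reparameterization of dimension $2(n+1)(\delta+1)-2$, and every polytope with $m$ vertices has one by the sphere $\mathbb S^{2m-2}$.
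\end{theorem}
\begin{proof}
Since $f$ is locally Lipschitz, \eqref{eq:lift2} gives, for every $N$,
\begin{equation}\label{eq:transfer}
f(v)-f(v^\star)=F(\theta_v)-F(\theta^\star)+O(\|v-v^\star\|^N).
\end{equation}

(a) One implication is Proposition~\ref{prop:easy}. Conversely, let $\theta^\star$ be a second-order KKT point, hence $2$-critical. Take $v=v^\star+\tau d$ with $d\in T$ and $\tau\downarrow0$. By \eqref{eq:lift1}, $\|\theta_v-\theta^\star\|^2=O(\tau)$. So \eqref{eq:transfer} gives $f(v)-f(v^\star)\ge-o(\tau)$, and $\nabla f(v^\star)^Td\ge0$. Now let $d\in L$. Applying this to $\pm d$ gives $\nabla f(v^\star)^Td=0$. In this case \eqref{eq:lift1} gives $\|\theta_v-\theta^\star\|^2=O(\tau^2)$. Hence $f(v)-f(v^\star)\ge-o(\tau^2)$, and $d^T\nabla^2f(v^\star)d\ge0$.

(b) By \eqref{eq:lift1}, $\|\theta_v-\theta^\star\|^{2k}=O(\|v-v^\star\|^k)$. Apply \eqref{eq:transfer} with $N=k+1$, and then Remark~\ref{rem:crit}.

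(c) The map $\varphi$ is continuous. By Lemma~\ref{lem:lift}, it sends neighborhoods of $\theta^\star$ onto neighborhoods of $v^\star$ in $\F$.

The final assertion follows from Lemma~\ref{lem:frame} and Proposition~\ref{prop:M}.
\end{proof}

\begin{remark}
The order $2k$ in (b) cannot be lowered for any smooth map at any boundary point. For $j\in I$ and $f=-\ell_j^k$, \eqref{eq:psd} gives $F(\theta)=O(\|\theta-\theta^\star\|^{2k})$. So $\theta^\star$ is $(2k-1)$-critical, while $v^\star$ is not $k$-critical.
\end{remark}

\begin{remark}\label{rem:psi}
Let $\psi\ge0$ be smooth with $\psi(0)=0$ and $\psi''>0$, as in \cite{KRSA}. Then $\psi=\kappa^2$, where
\[
\kappa(x)=x\Bigl(\int_0^1(1-\tau)\psi''(\tau x)\,d\tau\Bigr)^{1/2}
\]
is a diffeomorphism of $\R$. So every map of \cite{KRSA} is a product of Hadamard maps and an identity map, up to a change of coordinates. Taking square roots with the signs of $\theta^\star$ gives \eqref{eq:lift1} with $\varphi(\theta_v)=v$. The proof above therefore also yields (a)--(c) for those maps.
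\end{remark}

We next determine all KKT-preserving maps.

\begin{theorem}\label{thm:char}
Let $\varphi$ be any smooth map from a manifold into $\F$, and let $v^\star=\varphi(\theta^\star)$. Then $\varphi$ is KKT-preserving at $\theta^\star$ if and only if, for all $d\in L$ and $q\in T$, there is a smooth curve $c$ with
\[
c(0)=\theta^\star,\qquad(\varphi\circ c)'(0)=d,\qquad(\varphi\circ c)''(0)=q.
\]
\end{theorem}
\begin{proof}
Suppose that the curves exist, and let $\theta^\star$ be a second-order KKT point. Then
\[
0\le(F\circ c)''(0)=\nabla f(v^\star)^Tq+d^T\nabla^2f(v^\star)d.
\]
Taking first $d=0$ and then $q=0$ shows that $v^\star$ is a weak second-order KKT point. With Proposition~\ref{prop:easy}, this proves sufficiency.

Conversely, let $\varphi$ be KKT-preserving at $\theta^\star$. Put $H=\sum_{j\in I}H_j$ and $K=\ker H=\bigcap_{j\in I}\ker H_j$. For $w\in K$, the map $B(w,\cdot)$ takes values in $L$.

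We first claim that $\Lambda K=L$. Otherwise, take a nonzero $\xi\in L$ orthogonal to $\Lambda K$. Then $\Lambda^T\xi\xi^T\Lambda\preceq CH$ for some $C>0$. Consider
\[
f(v)=C\sum_{j\in I}\ell_j(v)-\tfrac12\bigl(\xi^T(v-v^\star)\bigr)^2 .
\]
By \eqref{eq:chain} and \eqref{eq:psd}, $\theta^\star$ is a second-order KKT point. But $\xi^T\nabla^2f\,\xi<0$, a contradiction.

Next, fix $e\in R$. Put $I_e=\{j\in I\mid a_j^Te=0\}$ and $H_e=\sum_{j\in I_e}H_j$. Since $e$ is extreme, the common kernel of the $a_j^T$, $j\in I_e$, is $L+\R e$. Suppose that $\ker H_e=K$. Then $H\preceq CH_e$ for some $C$, and $\theta^\star$ is a second-order KKT point for
\[
f=C\sum_{j\in I_e}\ell_j-\sum_{j\in I}\ell_j .
\]
But $\nabla f^Te<0$, again a contradiction. So there is $w_e\in\ker H_e\setminus K$. Then $B(w_e,\cdot)$ takes values in $L+\R e$, and $Q(w_e)\in T\setminus L$. After scaling $w_e$ and subtracting an element of $K$, we obtain
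\begin{equation}\label{eq:we}
\Lambda w_e=0,\qquad Q(w_e)\in e+L,\qquad B(w_e,w)\in L+\R e\quad\text{for all }w.
\end{equation}
For distinct $e,e'\in R$, it follows that $B(w_e,w_{e'})\in(L+\R e)\cap(L+\R e')=L$. Hence
\begin{equation}\label{eq:diag}
Q\Bigl(w_0+\sum_{e\in R}\alpha_ew_e\Bigr)\in\sum_{e\in R}\alpha_e^2\,e+L\qquad(w_0\in K,\ \alpha_e\in\R).
\end{equation}

Given $d\in L$ and $q\in T$, we can thus choose $w$ with $\Lambda w=d$ and $q-Q(w)\in L$. Choose $w'$ with $\Lambda w'=q-Q(w)$. The curve $c(\tau)=\tau w+\tfrac12\tau^2w'$ has the required derivatives.
\end{proof}

\begin{remark}\label{rem:dim}
Since $\cone R$ is pointed, \eqref{eq:diag} shows that the vectors $w_e\in\ker\Lambda$ are linearly independent. Also $\Lambda$ has rank $\dim L$. So every KKT-preserving reparameterization has dimension at least $\delta\ge n$, and the first dimension in Theorem~\ref{thm:main} is optimal up to a factor $O(n)$.
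\end{remark}

Finally, we show why the earlier constructions stop at simple polyhedra. For a map on a Riemannian manifold, write $\sigma_{\min}(\theta)=\min_{\|\xi\|=1}\|\D\varphi(\theta)^T\xi\|$.

\begin{theorem}\label{thm:obs}
Let $\varphi$ be KKT-preserving at $\theta^\star$, and suppose that $\F$ is not simple at $v^\star=\varphi(\theta^\star)$.
\begin{itemize}
\item[(a)] There are a constant $C$ and points $\theta\to\theta^\star$ such that $\varphi(\theta)$ is interior to $\F$ and $\sigma_{\min}(\theta)\le C\dist(\varphi(\theta),\partial\F)$.
\item[(b)] If $\varphi$ is a polynomial of degree at most two in some chart around $\theta^\star$, then it fails to be KKT-preserving at points arbitrarily close to $\theta^\star$.
\end{itemize}
In particular, a map of \cite{KRSA} followed by an affine map is never a KKT-preserving reparameterization of a non-simple polyhedron.
\end{theorem}
\begin{proof}
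Choose a basis of $L^\perp$ from $R$. Since $|R|>\dim L^\perp$, it generates a closed proper subcone of $\cone R$. The interior of $\cone R$ in $L^\perp$ is connected, and it meets both this subcone and its complement. It therefore meets the boundary of the subcone. So there is a set $S\subset R$ with $|S|<\dim L^\perp$ and a vector $q=\sum_{e\in S}\alpha_e^2e$ with $a_j^Tq>0$ for all $j\in I$.

Let $w=\sum_{e\in S}\alpha_ew_e$, and let $\xi$ be a unit vector orthogonal to $L$ and to $S$. By \eqref{eq:psd} and \eqref{eq:diag},
\[
\ell_j(\varphi(\tau w))=\tfrac12\tau^2a_j^Tq+O(\tau^3)\qquad(j\in I).
\]
For small $\tau>0$, the point $\varphi(\tau w)$ is thus interior, and its distance from $\partial\F$ is at least a positive multiple of $\tau^2$. By \eqref{eq:psd} and \eqref{eq:we}, $\xi^T\Lambda=0$ and $\xi^TB(w,\cdot)=0$. Hence
\[
\xi^T\D\varphi(\tau w)=\xi^T\Lambda+\tau\,\xi^TB(w,\cdot)+O(\tau^2)=O(\tau^2).
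\]
This proves (a). In the chart of (b) the remainder is zero, so $\D\varphi(\tau w)$ is not surjective. Theorem~\ref{thm:char} requires surjectivity over interior points, which proves (b).

For the last claim, use Remark~\ref{rem:psi}, and take on each sphere the chart that omits one nonzero coordinate. In this chart the Hadamard map has degree at most two, and so has its composition with an affine map.
\end{proof}

\section{Applications}
Properness makes Theorem~\ref{thm:main} applicable to algorithms. Let $f$ be $C^2$, and suppose that a Riemannian method produces points $\theta_k\in\M$ with
\[
\|\operatorname{grad}F(\theta_k)\|\to0,\qquad\liminf_k\lambda_{\min}(\operatorname{Hess}F(\theta_k))\ge0.
\]
Every accumulation point of $(\varphi(\theta_k))$ is the image of an accumulation point of $(\theta_k)$, and the latter is a second-order KKT point. So every accumulation point of $(\varphi(\theta_k))$ is a weak second-order KKT point of \eqref{P}. We describe two settings.

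\subsection{Application 1: The $\ell_1$ Ball and the Capped Simplex}
For $n\ge3$, the $\ell_1$ ball has $2n$ vertices, each on $2n-2$ edges, so it is not simple. By Theorem~\ref{thm:obs}, no choice of $\psi$ or of linear lift repairs the failure seen in the introduction. Theorem~\ref{thm:main} gives a KKT-preserving map from $\mathbb S^{4n-2}$, defined by the contraction \eqref{eq:fix}. By Remark~\ref{rem:dim}, dimension at least $2n-2$ is necessary.

For an integer $2\le k\le N-2$, the capped simplex $\{v\in[0,1]^N\mid\one^Tv=k\}$ has dimension $N-1$ and $\binom Nk$ vertices, each on $k(N-k)$ edges. It is not simple, and it may have exponentially many vertices. Theorem~\ref{thm:main} still gives a KKT-preserving reparameterization by a compact manifold of dimension $O(N^3)$.

\subsection{Application 2: Polyhedral Regularizers}
Consider $\min_xf_0(x)+h(x)$, where $f_0$ is twice differentiable and $h$ is a maximum of finitely many affine functions. This is \eqref{P} on the epigraph $\{(x,\eta)\mid\eta\ge h(x)\}$, with objective $f_0(x)+\eta$. Its first-order KKT points are the pairs with $\eta=h(x)$ and $-\nabla f_0(x)\in\partial h(x)$. At such a pair, $L$ projects onto the subspace
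\[
U(x)=\{d\mid h'(x;-d)=-h'(x;d)\}.
\]
By Theorem~\ref{thm:main}, the second-order KKT points on $\M$ are exactly the preimages of those pairs for which $\nabla^2f_0(x)$ is positive semidefinite on $U(x)$. Ouyang, Liu, Pong and Wang \cite[Proposition~3.1]{OLPW} proved a statement of this kind for the $\ell_1$ norm. Here it holds for every such $h$, including the $\ell_\infty$ norm, sorted $\ell_1$ norms and total variation on a graph.

\section{Conclusion}
We showed that the correspondence between second-order KKT points on a manifold and weak second-order KKT points on the feasible set can be achieved for every polyhedron, and we characterized the maps that achieve it. We make no claim about running time. The weights $\omega_i$ involve products over facets, and Theorem~\ref{thm:obs}(a) shows that poor conditioning near non-simple points is unavoidable. Two questions remain open. The first is whether dimension $O(\delta)$ always suffices. The second is whether a non-simple polytope can have a real-analytic KKT-preserving reparameterization by a compact manifold.

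\end{document}
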